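# A Phase Transition for the Price of Data in a Large Information Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Casaburi, Piccioli and Vivo price strings of coin tosses through a betting game whose players hold nested datasets and cannot imagine anyone better informed than themselves. They solve the game for up to three distinct datasets. We ask what happens in a deep hierarchy, where a fraction $s_n>0$ of the players hold at least $n$ tosses and $s_n\to0$. We take volatility-neutral players, a memoryless coin with uniformly distributed bias, and the limit of infinitely many players. We compute the equilibrium and prove that the odds are exactly fair with positive probability if and only if $\sum_n(ns_n)^{-2}<\infty$. Pareto data holdings with tail index $\alpha$ therefore produce a transition at $\alpha=1/2$. For such holdings, the highest price a holder of $n$ tosses can be charged for the longest dataset is $n^{-\gamma+o(1)}$ on average, and we determine $\gamma$ exactly. It equals $1$ for $\alpha>1/2$, but is smaller than $1$ for $\alpha_*<\alpha\le1/2$, where $\alpha_*\approx0.29$. Giving the competitors more data can thus raise the price by a power of $n$. For a single buyer who is aware of the hierarchy, the exponent is unchanged when $\alpha\ge1/2$, while for $\alpha<1/2$ the price collapses to a stretched exponential.

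## I. Introduction

Information is usually expected to lose value as it spreads. Informed traders move prices towards fundamentals and leave less for the next trader to gain [2]. In standard quadratic games where players prefer to act differently from one another, they also prefer to know different things [3]. One would therefore guess that a dataset is cheapest where competitors already own a lot of data.

The betting game of Casaburi, Piccioli and Vivo [1] allows this guess to be tested exactly. Players bet on a coin, and the winners share the pot. Their datasets are nested strings of past tosses. Each player anticipates those who know less than she does, and mistakes those who know more for copies of herself. Appendices C and D of Ref. [1] define the equilibrium for any number of information levels. The solution given there covers a seller, a buyer and a uniform crowd.

In this paper we solve the hierarchy with unboundedly many levels, in the limit of a large market of volatility-neutral players. This lets us ask how the price of data depends on the distribution of data among the players.

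The answer is governed by the tail of that distribution. If the tail is heavy enough, the fraction of bets on Heads equals the true bias with positive probability, even though each player holds finitely many tosses and almost all of them misperceive the game. All data is then worthless. We give a necessary and sufficient condition for this to happen. For Pareto tails we also compute how fast the average price decays with the amount of data the buyer already owns. At the transition, and in a range of heavier tails, the decay is slower than in a market where data is scarce.

## II. The Model

Each of $N\ge3$ players pays a unit fee and bets on the next toss of a coin. Those who guess correctly divide the pot equally, and the fees are returned if nobody does. We make the following assumptions.

- **(A1)** The bias $\rho$ is uniform on $[0,1]$. Given $\rho$, the next toss and the past tosses $Y_1,Y_2,\dots$ are independent, and each equals $1$ (Heads) with probability $\rho$. A player who holds the first $n$ past tosses, $H_n$ of them Heads, has the belief
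$$\hat\rho_n=\frac{H_n+1}{n+2}.$$
- **(A2)** Player $i$ holds the first $R_i$ past tosses. The lengths $R_1\ge\dots\ge R_N\ge R$ are deterministic, and $R$ is the fixed length of the public string.
- **(A3)** Player $k$ knows the strategies of players $k+1,\dots,N$. She believes that players $1,\dots,k-1$ have the same information as herself.
- **(A4)** As $N\to\infty$, the fraction of players with $R_i\ge n$ converges to $s_n$. This *data profile* satisfies $s_{R+1}<s_R=1$, $s_n>0$ for all $n$, and $s_n\to0$.

Assumption (A3) is the hierarchy of Ref. [1]. Assumption (A1) takes the statistical model used by its players to be correct, which allows us to average over strings.

We call the profile *Pareto with index $\alpha>0$* if, for some $c>0$,
$$s_n-s_{n+1}\sim\alpha c\,n^{-\alpha-1},\qquad\text{so that}\qquad s_n\sim c\,n^{-\alpha}.$$
The basic example is
$$s_n=\Big(\frac{R+1}{n+1}\Big)^{\alpha},\qquad n\ge R. \tag{1}$$
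In this family, lowering $\alpha$ raises every $s_n$ with $n>R$, and so gives the population more data.

We address two questions.

**Q1. For which data profiles can the market set exactly fair odds?**

**Q2. How much can a holder of $n$ tosses be charged for the remaining data?**

### A. Utility functions and Nash equilibrium

A strategy is a probability of betting Heads. Players are volatility-neutral: the utility $\mathcal U_i(\vec p,r)$ is the expected net gain of player $i$ under the strategies $\vec p$ when Heads has probability $r$.

As in Ref. [1], the strategies $p_N^\star,\dots,p_1^\star$ are found in this order. Player $k$ considers the game $\mathcal G_k$ among players $1,\dots,k$, all with belief $\hat\rho_{R_k}$, in which every $j>k$ uses $p_j^\star$. She plays its symmetric Nash equilibrium $p_k^\star$. For the best-informed player, P1, this means any best response.

### B. Fair price of data

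Suppose P1 sells her whole string to a player $i$ who holds $n$ tosses. The buyer moves to second place in the hierarchy, and the equilibrium is recomputed. The price bounds of Ref. [1] are
$$\begin{aligned}
\Psi_{\min}&=\mathcal U_1(\vec p^{\,\rm pre},\hat\rho_{R_1})-\mathcal U_1(\vec p^{\,\rm post},\hat\rho_{R_1}),\\
\Psi_{\max}&=\mathcal U_i(\vec p^{\,\rm post},\hat\rho_{R_1})-\mathcal U_i(\vec p^{\,\rm pre},\hat\rho_{R_1}).
\end{aligned}$$
We always take $N\to\infty$ first and $n\to\infty$ afterwards. We write $t^\pm=\max(\pm t,0)$. The letters $C$ and $\kappa$ denote positive constants that do not depend on $n$ and may change from line to line.

## III. Results

Assumptions (A1)–(A4) are in force throughout.

### A. Equilibrium and fair odds

**The large-market equilibrium.** Starting from $x_R=0$, define
$$z_n=\frac{\hat\rho_n-x_n}{s_n},\qquad q_n=\min(1,z_n^+),\qquad x_{n+1}=x_n+(s_n-s_{n+1})\,q_n, \tag{2}$$
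and let
$$X=\lim_{n\to\infty}x_n,\qquad G=\frac{\rho-X}{X(1-X)}.$$

**Theorem 1.** *Almost surely, as $N\to\infty$, the strategies of the players holding $n$ tosses converge to $q_n$, and the average strategy converges to $X$. For a buyer holding $n$ tosses,*
$$\Psi_{\min}\to0,\qquad \Psi_{\max}\to\Psi_n:=(1-q_n)G^++q_nG^-. \tag{3}$$

A holder of $n$ tosses knows that less informed players put a mass $x_n$ on Heads. She expects the remaining mass $s_n$ to bring the total as close as possible to $\hat\rho_n$. The quantity $G$ is the true advantage of Heads over Tails at the odds that actually result.

**The transition.** We say that the odds are *fair* if $X=\rho$. Every bet then has zero limiting utility, and $\Psi_n=0$ for all $n$. Let $\Pi=\mathbb P(X=\rho)$.

**Theorem 2.** *For every data profile $\Pi<1$, and*
$$\Pi>0\quad\Longleftrightarrow\quad \Sigma:=\sum_{n>R}\frac1{(ns_n)^2}<\infty. \tag{4}$$
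*In particular, a Pareto profile has $\Pi>0$ exactly when $\alpha<1/2$. For the family (1) there are constants $C,\kappa$, depending only on $R$, such that*
$$e^{-C/(1-2\alpha)}\le\Pi\le e^{-\kappa/(1-2\alpha)} \tag{5}$$
*for all $\alpha<1/2$ sufficiently close to $1/2$.*

This answers Q1. By Eq. (5), the transition in the family (1) is of infinite order: $\Pi$ vanishes faster than any power of $1/2-\alpha$.

### B. The price of data

**Exact exponents.** Let $V_n=\mathbb E\Psi_n$. As a benchmark, consider a bettor who faces fixed odds $X=1/2$ and backs the side she finds more likely. Since $H_n$ is uniform on $\{0,\dots,n\}$, learning $\rho$ is worth
$$4\,\mathbb E\big[(\rho-\tfrac12)^+-(\hat\rho_n-\tfrac12)^+\big]=\frac1{2n+2}\qquad(n\text{ even})$$
to her. The benchmark decay is therefore $1/n$.

Let $X^*$ be the value of $X$ when every past toss is Heads, and define
$$g(t)=\frac{\Gamma(1-t)}{\sqrt t\;\Gamma(\frac12-t)},\qquad 0<t<1,$$
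with $g(1/2)=0$.

**Theorem 3.** *For a Pareto profile, $V_n=n^{-\gamma+o(1)}$, where*
$$\gamma=\max(\tfrac12,\,1-\alpha)+\theta$$
*and $\theta$ is given as follows.*

*(i) If $\alpha>1/2$, then $\theta=1/2$. Hence $\gamma=1$.*

*(ii) If $\alpha=1/2$, then $\theta$ is the unique root in $(0,1/2)$ of*
$$\arctan g(\theta)=\ell\sqrt{\theta/2}, \tag{6}$$
*with $\ell=c/\sqrt{X^*(1-X^*)}$. Hence $1/2<\gamma<1$.*

*(iii) If $\alpha<1/2$, then $\theta$ is the unique root in $(0,1-2\alpha)$ of*
$$g(\theta)+g\Big(\frac{\theta}{1-2\alpha}\Big)=0. \tag{7}$$
*Here $\gamma$ depends only on $\alpha$. It decreases continuously and strictly from $3/2$ to $1/2$ as $\alpha$ runs over $(0,1/2)$, and equals $1$ at a single point $\alpha_*\in(1/4,1/3)$.*

Solving Eq. (7) numerically gives $\alpha_*\approx0.29$ and the following rounded values.

| $\alpha$ | $0^+$ | $0.1$ | $0.2$ | $0.3$ | $0.4$ | $(1/2)^-$ | $>1/2$ |
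|---|---|---|---|---|---|---|---|
| $\gamma$ | $1.5$ | $1.34$ | $1.17$ | $0.98$ | $0.76$ | $0.5$ | $1$ |

**Abundance can raise the price.** Take two members of the family (1), with indices $\alpha_*<\alpha\le1/2<\alpha'$. The first population has more data, yet its average price $V_n$ is eventually larger by a positive power of $n$. For $\alpha_*<\alpha<1/2$ this happens in a market where, with positive probability, all data is worthless.

The mechanism behind the proof is the following. The buyer loses mainly when her estimate lies within sampling error of a threshold at which her strategy becomes pure. Against fixed odds this has probability of order $n^{-1/2}$. In a deep hierarchy, competitors who share most of her string pull the thresholds towards her estimate. The probability becomes $n^{-\theta+o(1)}$, with $\theta<1/2$ as soon as $\alpha\le1/2$.

**An aware buyer.** Add to the limiting market a single player who knows the data profile and the rule (2). She has no effect on $X$. With the information $\mathcal F_n=\sigma(Y_1,\dots,Y_n)$, she bets Heads when $\mathbb E[G|\mathcal F_n]>0$. Her average gain from the remaining data is
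$$\widetilde V_n=\mathbb E\,G^+-\mathbb E\big(\mathbb E[G|\mathcal F_n]\big)^+=\mathbb E\min\big(\mathbb E[G^+|\mathcal F_n],\,\mathbb E[G^-|\mathcal F_n]\big). \tag{8}$$

**Theorem 4.** *Consider a Pareto profile. If $\alpha\ge1/2$, then $\widetilde V_n=n^{-\gamma+o(1)}$, with $\gamma$ as in Theorem 3. If $\alpha<1/2$, then for all large $n$*
$$\exp(-Cn^{1-2\alpha})\le\widetilde V_n\le\exp(-\kappa n^{1-2\alpha}).$$

Theorems 3 and 4 answer Q2 for Pareto profiles. Among these, the value of data to an aware buyer decays most slowly exactly at the transition. For $\alpha<1/2$, all but a vanishing fraction of $V_n$ pays for correcting the buyer's mistaken view of her competitors.

## IV. Discussion

In a large hierarchy the seller loses nothing from a single sale, as Ref. [1] observed in an example with three levels. The buyer's gain depends sharply on how data is spread among third parties. The threshold $\alpha=1/2$ comes from comparing two scales: players with at least $n$ tosses can move the odds by $s_n$, while their estimates are uncertain by about $n^{-1/2}$.

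To our knowledge, the criterion (4) and the price exponents have not appeared before. The closest earlier work, and the ideas we borrow, are the following.

- **Pari-mutuel markets.** Eisenberg and Gale [4] studied equilibrium odds under heterogeneous beliefs, and Refs. [5, 6] treat privately informed Bayesian bettors. Berg, Marsili, Rustichini and Zecchina [7] found a transition to efficient prices, driven by the number of traders relative to the number of states. Here the number of traders is already infinite, and the control parameter is the tail of their sample sizes.

- **Hierarchies of players.** The game and its equilibrium concept are those of Ref. [1]. Levels that successively correct the imbalance left by lower levels also appear in the entry game of Camerer, Ho and Chong [8]. Attributing one's own information to others is the information projection of Madarász [9].

- **Value of information.** Moscarini and Smith [10] showed that the marginal value of a large sample decays exponentially for a single decision maker facing finitely many states. Complementarity in the demand for information is known to arise through other channels, such as its production cost [11]. Experiments and simulations with nested information show returns that are not monotone in a trader's own information [12]. Our results give exact decay rates as a function of the competitors' holdings.

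- **Reaching a random target.** Without the restriction $0\le q_n\le1$, Eq. (2) is a discrete version of the rule by which Biagini and Žitković [13] represent a random variable as a time integral. Their condition for a square-integrable rate, found earlier by Bank, Soner and Voß [14], corresponds to $\sum_n1/(n^2s_n)<\infty$. Its threshold would be $\alpha=1$. The restricted rule obeys the different criterion (4).

- **Persistence.** Passing to logarithmic time and solving an eigenvalue problem with parabolic cylinder functions is the classical treatment of square-root boundaries [15–17]. Our process is repelled from the boundaries and never absorbed, which leads to Eqs. (6) and (7). We control the discrete process by the standard method of Lyapunov functions [18].

Several questions remain open. We determine the exponent of $V_n$ but not its prefactor, and we do not treat buyers whose holdings grow with $N$. Volatility aversion is not covered, nor is a market in which every player is aware.

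## V. Methods

### A. The hierarchy as a stochastic process

We read the sample size $n$ as a time variable. The beliefs $\hat\rho_n=\mathbb E[\rho|\mathcal F_n]$ form a martingale that converges to $\rho$. Its increments satisfy
$$\xi_{n+1}:=\hat\rho_{n+1}-\hat\rho_n=\frac{Y_{n+1}-\hat\rho_n}{n+3},\qquad \mathbb E[\xi_{n+1}^2|\mathcal F_n]=\frac{\hat\rho_n(1-\hat\rho_n)}{(n+3)^2}. \tag{9}$$

Put $\mu_n=s_n-s_{n+1}$ and $h_n=\mu_n/s_n$. The intervals $I_n=[x_n,x_n+s_n]$ are nested and shrink to $X$. Since $q_R=\hat\rho_R$,
$$I_n\subset[\delta,1-\delta]\quad\text{for }n>R,\qquad \delta:=\frac{\mu_R}{R+2}>0. \tag{10}$$

Exchanging Heads and Tails preserves the law of the tosses, and sends $\rho,z_n,q_n,X$ to one minus themselves. Moreover $x_{n+1}$ is nondecreasing in $\hat\rho_n$, and also in $x_n$ because $\mu_n\le s_n$. Hence $1-X^*\le X\le X^*$ for every sequence of tosses.

We use two forms of Eq. (2). The first is
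$$z_{n+1}=z_n+\frac{\mu_n}{s_{n+1}}(z_n-q_n)+M_{n+1}-M_n,\qquad M_n:=\sum_{k=R+1}^n\frac{\xi_k}{s_k}. \tag{11}$$
The middle term vanishes when $z_n\in[0,1]$, that is, when $\hat\rho_n\in I_n$. It is nonpositive whenever $z_n\le1$. The $k$th increment of the martingale $M$ is at most $a_k:=1/((k+2)s_k)$ in absolute value.

The second form uses the signed distance $d_n=\hat\rho_n-x_n-s_n$ from the upper end of $I_n$, which converges to $\rho-X$:
$$1-q_n=\min(1,d_n^-/s_n),\qquad d_{n+1}=d_n+h_n\min(d_n^-,s_n)+\xi_{n+1}. \tag{12}$$

### B. Probabilistic tools

We use three standard results.

**(T1)** If a martingale $Z$ has increments bounded by constants $c_k$, then $\mathbb P(\sup_k(Z_k-Z_0)\ge t)\le\exp(-t^2/2\sum_kc_k^2)$ for $t\ge0$ [19].

**(T2)** Given $\mathcal F_n$, the law of $\sqrt n(\rho-\hat\rho_n)/\sqrt{\hat\rho_n(1-\hat\rho_n)}$ tends to the standard normal law, uniformly for $\hat\rho_n$ in compact subsets of $(0,1)$. This is the normal approximation of the Beta distribution.

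**(T3)** Consider martingales started at zero whose jumps tend uniformly to zero. If their predictable quadratic variations converge in probability to a continuous deterministic function $v(t)$, they converge weakly to $B(v(t))$, where $B$ is Brownian motion [20].

By (T1), $\mathbb P(|\rho-\hat\rho_n|\ge t\,|\,\mathcal F_n)\le2e^{-nt^2/2}$. Since $((a-b)^+)^2\ge a^2/2-b^2$ for $a,b\ge0$, it follows that
$$\mathbb P\big(|\rho-\hat\rho_n|\ge|d_n|-s_n\,\big|\,\mathcal F_n\big)\le2\,e^{ns_n^2/2}\,e^{-nd_n^2/4}. \tag{13}$$

### C. Summary of the derivation

1. Appendix A derives Eq. (2) from the $N$-player game and proves Theorem 1.
2. Appendix B uses Eq. (11) to prove the criterion (4).
3. Appendix C estimates the probability that $d_n$ is of order $n^{-1/2}$. This yields $\theta$ and completes the proof of Theorem 2.
4. Appendix D turns that estimate into Theorems 3 and 4.

## Appendix A: The large-market equilibrium

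### 1. Calculation of $p_k^\star$

Suppose $S$ opponents of a player with belief $r$ bet Heads. Taking refunds into account, the advantage of Heads over Tails is
$$rA(S)-(1-r)A(N-1-S),\qquad A(j)=\frac N{j+1}-\mathbf 1(j=0). \tag{A1}$$
Let $D_k(p)$ be its expectation when $r=\hat\rho_{R_k}$, $k-1$ opponents use $p$, and the others use $p_{k+1}^\star,\dots,p_N^\star$.

**Lemma A.1.** *For $k\ge2$, the game $\mathcal G_k$ has a unique symmetric equilibrium. If also $R_k=R_{k+1}$, then $p_k^\star=p_{k+1}^\star$.*

*Proof.* For $N\ge3$ the function $A$ is strictly decreasing. Hence Eq. (A1) is strictly decreasing in $S$, and $D_k$ is continuous and strictly decreasing. A symmetric equilibrium is a zero of $D_k$, or $p=0$ with $D_k(0)\le0$, or $p=1$ with $D_k(1)\ge0$. Exactly one $p$ qualifies. If $R_k=R_{k+1}$, then $D_k(p^\star_{k+1})=D_{k+1}(p^\star_{k+1})$, so $p^\star_{k+1}$ qualifies in $\mathcal G_k$ too. ∎

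### 2. Calculation of $q_n$

Suppose that the opponents' average strategy tends to $u\in(0,1)$ and that the belief tends to $r$. By Hoeffding's inequality, $S/N$ concentrates at $u$ with exponentially small error probability, while payoffs are bounded by $N$. The utilities of Heads and Tails therefore tend to $r/u-1$ and $(1-r)/(1-u)-1$. Uniformly in $p$, the utility of strategy $p$ is
$$(p-u)\,\frac{r-u}{u(1-u)}+o(1). \tag{A2}$$

Fix the tosses, and assume that the strategies converge as claimed at all lengths below $n$. Let $k$ be the number of players with at least $n$ tosses. Then $k/N\to s_n$ and $N^{-1}\sum_{j>k}p_j^\star\to x_n$.

By (A4), $R_1\to\infty$. For large $N$, Lemma A.1 thus shows that the players with exactly $n$ tosses, if there are any, all play $p_k^\star$. For fixed $p\in(0,1)$, Eq. (A2) gives
$$D_k(p)\to\frac{s_n(z_n-p)}{u(1-u)},\qquad u=x_n+s_np\in(0,1).$$
Since $D_k$ is decreasing, eventually $p_k^\star>p$ if $p<z_n$, and $p_k^\star<p$ if $p>z_n$. Hence $p_k^\star\to q_n$, which completes the induction.

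Every limit point of the average strategy lies in every $I_n$. The average therefore tends to $X$.

### 3. Calculation of $\Psi_{\min}$ and $\Psi_{\max}$

A single sale does not change the limiting profile, so $X$ is the same before and after it. Almost surely $\hat\rho_{R_1}\to\rho$. By Eq. (A2), P1 values a strategy $p$ of any player at $(p-X)G+o(1)$.

P1 plays a best response in both scenarios and obtains $G^+-XG+o(1)$. Thus $\Psi_{\min}\to0$.

Before the sale, the buyer obtains $(q_n-X)G+o(1)$. After it, she uses the belief $\hat\rho_{R_1}$ to best-respond to strategies that differ from the actual ones only in P1's entry. By Eq. (A2), she too obtains $G^+-XG+o(1)$. The difference tends to $G^+-q_nG=\Psi_n$. This proves Theorem 1. ∎

## Appendix B: Fair odds

Equation (10) gives $\Pi\le1-2\delta<1$.

### 1. Necessity of $\Sigma<\infty$

Suppose $\Pi>0$. By Lévy's zero–one law, $\mathbb P(X=\rho\,|\,\mathcal F_n)\to1$ almost surely on $\{X=\rho\}$. Since $X\in I_n$, the posterior mass of $I_n$ tends to $1$ on this event. By (T2), an interval that does not contain $\hat\rho_n$ has posterior mass at most $1/2+o(1)$. Hence, almost surely on $\{X=\rho\}$, we have $z_n\in[0,1]$ for all large $n$.

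On such a path, Eq. (11) shows that $M$ is bounded and that eventually $|\xi_n|\le s_n$. Also $|\xi_{n+1}|\ge\min(\hat\rho_n,1-\hat\rho_n)/(n+3)$, and $\hat\rho_n\to\rho\in(0,1)$. The deterministic sequence $a_n$ is therefore bounded, so $M$ has bounded increments on all paths.

Stop $M$ at its first exit $T$ from $[-K,K]$. Then $\mathbb E\langle M\rangle_T\le(K+\sup_na_n)^2$. Since $K$ is arbitrary, $\langle M\rangle_\infty$ is almost surely finite wherever $M$ is bounded. By Eq. (9),
$$\langle M\rangle_\infty=\sum_{n>R}\hat\rho_{n-1}(1-\hat\rho_{n-1})\,a_n^2 .$$
This is finite with positive probability, so $\Sigma<\infty$.

### 2. Sufficiency of $\Sigma<\infty$

Suppose $\Sigma<\infty$, and choose $m_0>R$ such that $a_k\le0.1$ for $k>m_0$. By symmetry, some string of length $m_0$ has $z_{m_0}\le1/2$. Append Heads to it until the first $m\ge m_0$ with $z_m\ge0.4$.

The belief tends to $1$ along this string. By Eq. (10), $m$ is therefore finite and bounded in terms of $m_0$ and $\delta$. By Eq. (11), $z_m\in[0.4,0.5]$. The resulting string has probability at least $1/(m+1)!$.

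Let $\psi(z)=z^2(1-z)^2$ on $[0,1]$, and $\psi=0$ elsewhere. This function is $C^1$ and piecewise smooth, with $\psi''\ge-1$. It is convex on $(-\infty,0.2]$ and on $[0.8,\infty)$. For $k\ge m$ and $z_k\in[0,1]$ we claim that
$$\mathbb E[\psi(z_{k+1})|\mathcal F_k]\ge(1-62a_{k+1}^2)\,\psi(z_k).$$
Indeed, the increment of $z$ has mean zero and size at most $a_{k+1}\le0.1$. If $z_k\notin[0.1,0.9]$, the claim follows from Jensen's inequality. Otherwise Taylor's formula bounds the loss by $a_{k+1}^2/2$, while $\psi(z_k)\ge0.0081$.

Now iterate, using that $\psi\le1$ vanishes outside $[0,1]$ and that $1-t\ge e^{-2t}$ for $0\le t\le0.62$. We obtain
$$\mathbb P\big(\hat\rho_k\in I_k\text{ for all }k\ge m\big)\ge\frac{\psi(0.4)}{(m+1)!}\,e^{-124\Sigma}. \tag{B1}$$
On this event $X=\rho$, which proves Eq. (4).

For the family (1) with $1/4\le\alpha<1/2$, the number $m$ is bounded uniformly in $\alpha$, and $\Sigma\le C/(1-2\alpha)$. So Eq. (B1) also gives the lower bound in Eq. (5). ∎

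## Appendix C: The persistence exponent

### 1. Calculation of $\theta$

We consider pairs $(\alpha,\ell)$ of three types:

- (i) $\alpha>1/2$ and $\ell=0$;
- (ii) $\alpha=1/2$ and $0<\ell<\infty$;
- (iii) $0<\alpha<1/2$ and $\ell=\infty$.

Put $\beta=1$ for the first two types and $\beta=1-2\alpha$ for the third. Define $\theta$ as $1/2$, by Eq. (6), or by Eq. (7), respectively. We first check that these equations have the properties stated in Theorem 3.

In terms of the Beta function $\mathrm B$,
$$g(t)=\frac{\sqrt\pi}{\sqrt t\,\mathrm B(\frac12-t,\frac12)}\quad(t<\tfrac12),\qquad g(t)=-\frac{(t-\frac12)\,\mathrm B(1-t,\frac12)}{\sqrt{\pi t}}\quad(t>\tfrac12).$$
Since $\mathrm B$ decreases in its first argument, $g$ decreases continuously and strictly from $+\infty$ to $-\infty$.

Equation (6) therefore has a unique root in $(0,1/2)$, and this root decreases with $\ell$. Equation (7) has a unique root in $(0,\beta)$, which is continuous and increasing in $\beta$. The two terms of Eq. (7) must have opposite signs, so
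$$\beta/2<\theta<\min(\beta,1/2).$$
These facts give the monotonicity and the limits of $\gamma=1-\alpha+\theta$. Finally, $\gamma=1$ means $\theta=\alpha$, which forces $1/4<\alpha<1/3$.

The relevant operator is
$$L=\frac12\frac{d^2}{dy^2}+b(y)\frac d{dy},\qquad b(y)=\frac y2+\alpha\min(y^-,\ell).$$

**Lemma C.1.** *For each type there is a positive $C^2$ function $f$ on $\mathbb R$ with $f(0)=1$ and $Lf=-\theta f$, such that $f,f',f''$ decay faster than every power.*

*Proof.* For $0<t<1$, let $F_t(u)=e^{-u^2/4}\mathrm D_{2t-1}(u)/\mathrm D_{2t-1}(0)$, where $\mathrm D_\nu$ is the parabolic cylinder function. By Ref. [21], §§12.2, 12.8, 12.9 and 12.11, $F_t$ is positive on $[0,\infty)$, and it decays there faster than every power, together with its derivatives. It satisfies
$$F_t''+uF_t'+2tF_t=0,\qquad F_t'(0)=-\sqrt{2t}\,g(t).$$

For type (i), take $f(y)=e^{-y^2/2}$.

For type (ii), take $f(y)=F_\theta(y)$ for $y\ge0$ and $f(y)=F_\theta(-y-\ell)$ for $y\le-\ell$. In between, where $b=0$, take
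$$f(y)=\frac{\cos\big(\sqrt{2\theta}\,(y+\ell/2)\big)}{\cos\big(\ell\sqrt{\theta/2}\big)}.$$
By Eq. (6), the cosines are positive and the derivatives match at both junctions.

For type (iii), take $f(y)=F_\theta(y)$ for $y\ge0$ and $f(y)=F_{\theta/\beta}(-\sqrt\beta\,y)$ for $y\le0$. The one-sided derivatives at $0$ are $-\sqrt{2\theta}\,g(\theta)$ and $\sqrt{2\theta}\,g(\theta/\beta)$. They agree by Eq. (7).

In every case $f$ is $C^1$ and solves the equation piecewise. Since $b$ is continuous, $f$ is $C^2$. ∎

### 2. Comparison with the discrete recursion

Fix a pair $(\alpha,\ell)$ of one of the three types, a point $\bar x\in(0,1)$, and $0<\eta<\beta-\theta$. Put
$$\sigma^2=\bar x(1-\bar x),\qquad y_n=\frac{\sqrt n\,d_n}\sigma,\qquad \ell_n=\frac{\sqrt n\,s_n}\sigma,\qquad \omega(y)=\frac1{1+y^2}.$$

**Lemma C.2.** *There are $\epsilon\in(0,1)$ and $\epsilon'>0$ with the following property. Let $\phi=f+\epsilon\omega$ and $\chi=(f-\epsilon\omega)^+$. Take any data profile and any $n>1/\epsilon'$ such that*
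$$|nh_n-\alpha|<\epsilon',\qquad |\ell_n-\ell|<\epsilon', \tag{C1}$$
*where the second condition means $\ell_n>1/\epsilon'$ if $\ell=\infty$. Then, on the event $I_n\subset(\bar x-\epsilon',\bar x+\epsilon')$,*
$$\mathbb E[\phi(y_{n+1})|\mathcal F_n]\le\Big(1-\frac{\theta-\eta}n\Big)\phi(y_n), \tag{C2}$$
$$\mathbb E[\chi(y_{n+1})|\mathcal F_n]\ge\Big(1-\frac{\theta+\eta}n\Big)\chi(y_n). \tag{C3}$$

*Proof.* The ratio $L\omega/\omega$ tends to $-1$ at $+\infty$ and to $-\beta$ at $-\infty$. Hence $(L+\theta\pm\eta)\omega<0$ outside a compact set, on which $f$ is bounded away from zero. For small $\epsilon$ we therefore have, on all of $\mathbb R$,
$$(L+\theta-\eta)(f+\epsilon\omega)<0<(L+\theta+\eta)(f-\epsilon\omega). \tag{C4}$$

By Eq. (12), the increment $\Delta=y_{n+1}-y_n$ is
$$\Delta=\frac{b_n(y_n)}n+\frac{\sqrt{n+1}}\sigma\,\xi_{n+1},$$
where
$$b_n(y)=n\big(\sqrt{1+1/n}-1\big)y+nh_n\sqrt{1+1/n}\,\min(y^-,\ell_n).$$
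Since $|y_n|\le\sqrt n/\sigma$, we have $|\Delta|\le C/\sqrt n$. For $u=f\pm\epsilon\omega$, Taylor's formula gives
$$n\,\mathbb E[u(y_{n+1})-u(y_n)|\mathcal F_n]=b_n(y_n)u'(y_n)+\frac n2\,\mathbb E[u''(\tilde y)\Delta^2|\mathcal F_n], \tag{C5}$$
with $\tilde y$ between $y_n$ and $y_{n+1}$.

*Large $|y_n|$.* As $|y|\to\infty$, we have $y\phi'(y)/\phi(y)\to-2$ and $\sup_{|\tilde y-y|\le1}|\phi''(\tilde y)|/\phi(y)\to0$. Also $b_n(y)/y\ge\beta/2-o(1)$ as $|y|\to\infty$ and $\epsilon'\to0$. For $u=\phi$, the right side of Eq. (C5) is thus at most $(-\beta+o(1))\phi(y_n)$.

Since $\theta<\beta$, there is a $K$ such that Eq. (C2) holds for $|y_n|>K$ and all small $\epsilon'$. The function $\chi$ has compact support, so we may enlarge $K$ until Eq. (C3) is trivial for $|y_n|>K$.

*Bounded $|y_n|$.* Now let $\epsilon'\to0$ with $K$ fixed. Uniformly over $|y_n|\le K$, we have $b_n\to b$ and $\hat\rho_n\to\bar x$. By Eq. (9), $n\,\mathbb E[\Delta^2|\mathcal F_n]\to1$. The right side of Eq. (C5) therefore tends uniformly to $Lu(y_n)$.

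The strict inequalities (C4) now give Eq. (C2), and Eq. (C3) with $f-\epsilon\omega$ in place of $\chi$. The latter implies Eq. (C3) wherever $\chi(y_n)>0$, because $\chi\ge f-\epsilon\omega$. Where $\chi(y_n)=0$ there is nothing to prove. ∎

**Lemma C.3.** *Take a Pareto profile and $\theta$ as in Theorem 3. For each small $\eta>0$ there are $C,\kappa,K$ such that, for all large $n$,*
$$\mathbb E\frac1{1+nd_n^2}\le Cn^{-\theta+\eta},\qquad \mathbb P\big(\sqrt n\,|d_n|\le K\big)\ge\kappa n^{-\theta-\eta}.$$

*Proof.* Apply Lemma C.2 at each $\bar x\in[1-X^*,X^*]$, with $\ell=\lim\ell_n$. Condition (C1) holds for all large $n$. For types (i) and (iii), the exponent does not depend on $\bar x$. For type (ii), $\ell=c/\sigma$ is largest at $\bar x=X^*$. The exponent is smallest there, and equals the $\theta$ of Theorem 3.

*Upper bound.* Finitely many of the intervals $(\bar x-\epsilon',\bar x+\epsilon')$ cover $[1-X^*,X^*]$. Every possible $I_m$ meets this compact set and has length $s_m$. For a fixed large $m$, it therefore lies in one interval of the cover, and so do all later $I_n$. Iterate Eq. (C2) separately on each string of length $m$, and use $\phi(y_n)\ge\epsilon\sigma^2/(1+nd_n^2)$.

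*Lower bound.* Take $\bar x=X^*$. A long string of $m_0$ Heads has $I_{m_0}\subset(\bar x-\epsilon',\bar x+\epsilon')$, and it has $d_{m_0}>0$ by Eq. (10). Append Tails until the first $m$ with $d_m\le0$, which exists by Eq. (10) again. Then $|d_m|\le1/m$ by Eq. (12).

Since $\chi(0)>0$, we have $\chi(y_m)>0$ if $m_0$ is large. This fixed string has positive probability. Iterating Eq. (C3) on it gives $\mathbb E\chi(y_n)\ge\kappa n^{-\theta-\eta}$. The claim follows because $\chi$ is bounded and has compact support. ∎

### 3. The upper bound on $\Pi$

Consider the family (1), with index in $[1/4,1/2)$. Equation (10) holds with a common $\delta$ for all these indices.

At each $\bar x\in[\delta,1-\delta]$, apply Lemma C.2 to the type (ii) pair $(1/2,\sqrt{R+1}/\sigma)$, with $\eta=\theta/2$. Extract a finite cover as above. For the family (1), $nh_n\to\alpha$ uniformly in $\alpha$, and
$$\sqrt n\,s_n=\sqrt{R+1}\,\sqrt{\frac n{n+1}}\,\Big(\frac{n+1}{R+1}\Big)^{1/2-\alpha}.$$
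Hence there are $m$ and $\kappa_0>0$, depending only on $R$, such that for $\alpha$ close to $1/2$ the hypotheses of the lemma hold throughout
$$m\le n\le n_*:=\lfloor e^{\kappa_0/(1-2\alpha)}\rfloor .$$

Iterating Eq. (C2) gives $\mathbb E(1+n_*d_{n_*}^2)^{-1}\le Cn_*^{-\kappa}$, with constants independent of $\alpha$. If $X=\rho$, then $\rho\in I_n$, and so $|\rho-\hat\rho_n|\ge|d_n|-s_n$. Since $n_*s_{n_*}^2$ is bounded, Eq. (13) yields $\Pi\le Cn_*^{-\kappa}$. This gives the upper bound in Eq. (5) and completes the proof of Theorem 2. ∎

## Appendix D: The price of data

Throughout this appendix the profile is Pareto. By Eq. (10), $(\rho-X)^\pm\le G^\pm\le C(\rho-X)^\pm$.

**Lemma D.1.** *On the event $d_n\le0$,*
$$\mathbb E[G^+|\mathcal F_n]\le Cn^{-1/2}e^{-\kappa nd_n^2}.$$

*Proof.* If $\rho>X$, there is a last $j\ge n$ with $d_j\le0$. By Eq. (12), $d_{j+1}\le\xi_{j+1}$, and all later increments of $d$ equal those of $\hat\rho$. Hence
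$$\rho-X\le\rho-\hat\rho_j\le2\sup_{k\ge n}|\hat\rho_k-\hat\rho_n|.$$
By Doob's inequality, the supremum has conditional second moment at most $4/n$. By the Cauchy–Schwarz inequality, it remains to show that $\mathbb P(\rho>X|\mathcal F_n)\le Ce^{-\kappa nd_n^2}$.

For $\alpha\ge1/2$, the inequality $\rho>X\ge x_n$ implies $\rho-\hat\rho_n>|d_n|-s_n$. Since $ns_n^2$ is bounded, Eq. (13) gives the claim.

For $\alpha<1/2$, the event $\rho>X$ implies that there is a first $k>n$ with $z_k>1$. By Eq. (11), $M_k-M_n>1-z_n=|d_n|/s_n$. Since $\sum_{k>n}a_k^2\le C/(ns_n^2)$, the claim follows from (T1). ∎

### 1. Calculation of $V_n$

By symmetry, $V_n=2\,\mathbb E[(1-q_n)G^+]$. Put $e_n=\min(1,1/(\sqrt n\,s_n))$. Then $e_n/\sqrt n$ is of order $n^{-\max(1/2,\,1-\alpha)}$.

*Upper bound.* By Eq. (12), $1-q_n$ vanishes when $d_n>0$, and is otherwise at most $e_n(1+\sqrt n\,|d_n|)$. Lemmas D.1 and C.3 give
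$$V_n\le\frac{Ce_n}{\sqrt n}\,\mathbb E\frac1{1+nd_n^2}\le\frac{Ce_n}{\sqrt n}\,n^{-\theta+\eta}.$$

*Lower bound.* Fix $\tau\in(0,1)$ with $\alpha\log(1/\tau)<1/4$, and let $m=\lfloor\tau n\rfloor$. For large $n$ we have $\sum_{k=m}^{n-1}h_k\le1/4$. By Lemma C.3, there is $K\ge1$ such that the event $E=\{\sqrt n\,|d_m|\le K\}$ has probability at least $\kappa n^{-\theta-\eta}$.

Put $W_k=\sqrt n(\hat\rho_k-\hat\rho_m)$, and let $E'$ be the event
$$\max_{m\le k\le n}|W_k|<7K,\qquad W_n<-5K,\qquad \sqrt n(\rho-\hat\rho_n)>9K.$$
We claim that $\mathbb P(E'|\mathcal F_m)\ge\kappa$ on $E$, for all large $n$.

On $E$, the belief $\hat\rho_m$ stays in a compact subset of $(0,1)$. It is therefore enough to consider sequences of histories along which $\hat\rho_m\to r\in(0,1)$. By (T1), $\max_{m\le k\le n}|\hat\rho_k-r|\to0$ in probability. By Eq. (9) and (T3), the process $W_{\lfloor nt\rfloor}$, $t\in[\tau,1]$, converges to $B\big(r(1-r)(1/\tau-1/t)\big)$. The first two conditions define an open set of paths with positive limiting probability. Given them, the third has probability bounded below, by (T2). This proves the claim.

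On $E\cap E'$, the middle term of the recursion (12) is nonnegative, so $\sqrt n\,d_k\ge-8K$ for $m\le k\le n$. That term is also at most $h_kd_k^-$. Therefore
$$\sqrt n\,d_n\le K-5K+\tfrac14\cdot8K=-2K,$$
and so $1-q_n\ge e_n$. Moreover $\rho-X\ge\rho-\hat\rho_n+d_n\ge K/\sqrt n$. We conclude that
$$V_n\ge\frac{\kappa e_n}{\sqrt n}\,n^{-\theta-\eta}.$$
Since $\eta$ is arbitrarily small, Theorem 3 follows. ∎

### 2. Calculation of $\widetilde V_n$

*The case $\alpha\ge1/2$.* Equations (3) and (8) give $\widetilde V_n\le V_n$. On the event $\sqrt n\,|d_n|\le K$, the whole of $I_n$ lies within $C/\sqrt n$ of $\hat\rho_n$. By (T2), both conditional expectations in the minimum in Eq. (8) are then at least $\kappa/\sqrt n$. Lemma C.3 gives the matching bound $\widetilde V_n\ge\kappa n^{-1/2-\theta-\eta}$.

*The case $\alpha<1/2$.* If $z_n\le1/2$, then $d_n\le-s_n/2$, and Lemma D.1 gives $\mathbb E[G^+|\mathcal F_n]\le Ce^{-\kappa ns_n^2}$. If $z_n\ge1/2$, the same bound holds for $G^-$ by symmetry. Since $ns_n^2\sim c^2n^{1-2\alpha}$, this proves the upper bound.

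For the lower bound, Eq. (B1) gives $\mathbb P(\hat\rho_n\in I_n)\ge\kappa$ for all large $n$. The posterior density attains its maximum, which is at least $1$, at $\bar Y=H_n/n$. Its value at $t$ is therefore at least
$$e^{-n\,\mathrm{KL}(\bar Y\|t)}\ge\exp\Big(-\frac{n(t-\bar Y)^2}{t(1-t)}\Big),$$
where $\mathrm{KL}$ is the relative entropy between Bernoulli laws.

Suppose $\hat\rho_n\in I_n$. By Eq. (10) and $|\bar Y-\hat\rho_n|\le1/n$, the density is at least $e^{-Cns_n^2}$ for $|t-\hat\rho_n|\le3s_n$. If $\rho-\hat\rho_n\in[2s_n,3s_n]$, then $G^+\ge s_n$, and the symmetric statement holds for $G^-$. Hence
$$\widetilde V_n\ge\kappa\,s_n^2\,e^{-Cns_n^2},$$
which completes the proof of Theorem 4. ∎
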